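# MaSI Revisited: A Short Proof of the Fixed-center Expansion and Wald Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-assisted Semantic Inference (MaSI) estimates a population mean from labeled texts and LLM-generated variants of those texts. Its main theorem states that the estimator is asymptotically normal, its additive variance estimator is consistent, and its Wald interval has nominal coverage. This note proves the theorem and its underlying linear expansion from two elementary lemmas. The first reads both the bias and the mean-square error of the fitted score from one telescoping identity. The second replaces the estimator and its standard error by their fixed-center versions simultaneously, with one application of Markov's inequality. The same argument covers the fixed-law and $n$-indexed regimes, and the only limit theorem it imports is Lindeberg's. No hypothesis is strengthened. In the indexed regime, uniform square integrability replaces bounded $(4+\delta)$-th moments, and the lower bound on fold proportions is removed.

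**Keywords:** cross-fitting; prediction-powered inference; density-ratio calibration; variance estimation

## 1 Introduction

Texts generated from a labeled document may carry information about its outcome, but they depend on that document and need not be distributed like real text. Anonymous (2026), called *the source* below, handles this with a learned projection, a density ratio, and a residual correction. The main result is the source's Theorem 4, which establishes Wald validity using the expansions in its Theorems 3 and 3A. That proof follows the real and generated contributions separately, first for the mean and again for the variance. It then treats two asymptotic regimes in turn.

The underlying technique is to condition on the training folds (Schick, 1986; Chernozhukov et al., 2018). Kennedy (2022, Lemma 1) and Yu (2026, Lemma C.1) give very short versions for the mean. Fava (2025) and Chernozhukov & Shi (2026) also treat standard errors. The closest formulation is that of Bayle et al. (2020), who use uniform integrability and a within-fold variance estimator. Their consistency theorem for that estimator assumes a loss-stability rate, which is not a hypothesis here. Zrnic & Candès (2024) bring their analysis to prediction-powered inference.

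This note makes three simplifications. First, it joins a predictor and its reweighted version into one pair, so that a single decomposition controls bias and mean-square error. Second, it bounds the errors in the estimator and in its standard error by one nonnegative quantity per fold. Third, it verifies one integrability condition that serves both regimes. No result of the source is used as a lemma.

## 2 Problem Setup

Let $W_1,\dots,W_n$ be i.i.d. groups. Group $i$ contains a real pair $(X_i,Y_i)$, evaluation texts $\widetilde X_{i,1},\dots,\widetilde X_{i,m}$, and any rewrites used for training. The evaluation texts may depend on each other arbitrarily, but they are jointly independent of $Y_i$ given $X_i$. The outcome is integrable, and the target is $\mu=\mathbb EY$.

Write $P$ for the law of $X_i$ and $Q$ for the average of the laws of $\widetilde X_{i,1},\dots,\widetilde X_{i,m}$. Their $L_2$ norms are $\|\cdot\|_P$ and $\|\cdot\|_Q$.

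The indices are split into nonempty folds $I_1,\dots,I_K$, independently of the data, and $\pi_k=|I_k|/n$. Both $K$ and $m$ are fixed. The sigma-field $\mathcal T_k$ contains the partition and everything fitted without fold $k$. Given $\mathcal T_k$, the groups in $I_k$ remain independent with their original law. Write $\mathbb E_k=\mathbb E(\cdot\mid\mathcal T_k)$. Unless stated otherwise, all laws and population objects, including $\mu$, may depend on $n$.

## 3 The Paired Score: Calibration and Estimation

### 3.1 Content Functions and Density Ratios

Let $\psi$ be the encoder, with values in $\mathbb R^d$, and let $\Pi$ be an orthogonal projector of rank $r$. A *$\Pi$-function* is a measurable function of $\Pi\psi(x)$. These are exactly the functions of the content coordinates in any basis of the range of $\Pi$, so no basis has to be chosen.

The density ratio at $\Pi$, when it exists, is the nonnegative $\Pi$-function $w_\Pi$ satisfying

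$$Q(w_\Pi f)=Pf\quad\text{for every nonnegative or $P$-integrable $\Pi$-function } f. \tag{1}$$

Training without fold $k$ produces a projector $\widehat\Pi_k$ and two $\widehat\Pi_k$-functions: a predictor $\widehat h_k$ and a fitted ratio $\widehat w_k$.

The fixed center is a deterministic projector $\Pi^\dagger$. The source takes the projector onto the bottom-$r$ eigenspace of a rewrite scatter matrix $\Sigma_\Delta$, but any choice is allowed here. Put

$$Z^\dagger=\Pi^\dagger\psi(X),\qquad h^\dagger(X)=\mathbb E(Y\mid Z^\dagger),\qquad w^\dagger=w_{\Pi^\dagger}.$$

### 3.2 Estimator and Standard Error

For functions $h$ and $\varphi$, define the two-dimensional score

$$S_i(h,\varphi)=\Big(Y_i-h(X_i),\ \frac1m\sum_{c=1}^m\varphi(\widetilde X_{i,c})\Big),$$

and set $\widehat S_i=S_i(\widehat h_k,\widehat w_k\widehat h_k)$ for $i\in I_k$.

For an array of vectors $x=(x_1,\dots,x_n)$, let $\|x\|_n^2=n^{-1}\sum_i|x_i|^2$, where $|\cdot|$ is the Euclidean norm. Let $\mathsf H$ be the orthogonal projection that replaces each entry by its fold mean. With $\mathbf 1=(1,1)^\top$, the MaSI estimator, additive standard deviation, and interval are

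$$\widehat\mu=\frac1n\sum_{i=1}^n\mathbf 1^\top\widehat S_i,\qquad \widehat\sigma=\|\widehat S-\mathsf H\widehat S\|_n,\qquad \widehat C_{n,\alpha}=\Big[\widehat\mu\pm z_{1-\alpha/2}\frac{\widehat\sigma}{\sqrt n}\Big]. \tag{2}$$

These agree with Equations (2)–(3) of the source. Separating the two coordinates gives $\widehat\sigma^2=\widehat\sigma_P^2+\widehat\sigma_Q^2$.

The fixed-center score $(B_i,A_i)=S_i(h^\dagger,w^\dagger h^\dagger)$ has mean $(0,\mu)$ by (1). Define its centered version and the fitting error by

$$\xi_i=(B_i,A_i-\mu),\qquad D_i=\widehat S_i-(B_i,A_i),$$

so that

$$\widehat S_i=(0,\mu)+\xi_i+D_i. \tag{3}$$

## 4 Theoretical Guarantees

Appendix A states Assumptions 1–4 and matches each to a hypothesis of the source. Appendices B–C contain the proofs.

### 4.1 Joint Fixed-center Expansion

**Theorem 1 (Expansion of the estimator and its standard error).** *Under Assumptions 1–4,*

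$$\sqrt n(\widehat\mu-\mu)=\frac1{\sqrt n}\sum_{i=1}^n\mathbf 1^\top\xi_i+o_p(1).$$

*If also $\mathbb E|\xi_1|^2=O(1)$, then $\widehat\sigma=\|\xi\|_n+o_p(1)$. The same holds for $\widehat\sigma_P$ and $\widehat\sigma_Q$, with $\xi$ replaced by its first and second coordinate, respectively.*

The first assertion gives Theorems 3 and 3A of the source.

### 4.2 Variance Consistency and Coverage

For a generic group, define

$$r_Y=\mathbb E(Y\mid X)-\mathbb E(Y\mid Z^\dagger),\qquad r_Q=\mathbb E(A\mid X)-\mathbb E(A\mid Z^\dagger).$$

There are two covariance-control regimes.

- **(E) Fixed law.** The group law, encoder, and center do not depend on $n$, and $\mathbb EY^2<\infty$. Either $r_Y=0$ a.s. or $r_Q=0$ a.s. Put $\sigma_P^2=\operatorname{Var}B$ and $\sigma_Q^2=\operatorname{Var}A$.
- **(A) Indexed law.** The variables $|\xi_1|^2$ are uniformly integrable over $n$. Moreover, $\operatorname{Var}B\to\sigma_P^2$, $\operatorname{Var}A\to\sigma_Q^2$, and $\operatorname{Cov}(B,A)\to0$.

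**Theorem 2 (Main theorem).** *Suppose that Assumptions 1–4 hold, that either (E) or (A) holds, and that $\sigma^2:=\sigma_P^2+\sigma_Q^2>0$. Then*

$$\sqrt n(\widehat\mu-\mu)\xrightarrow{d}N(0,\sigma^2),\qquad \widehat\sigma_P^2\xrightarrow{p}\sigma_P^2,\qquad \widehat\sigma_Q^2\xrightarrow{p}\sigma_Q^2.$$

*In particular, $\widehat\sigma^2\xrightarrow{p}\sigma^2$, and $\Pr(\mu\in\widehat C_{n,\alpha})\to1-\alpha$ for every $\alpha\in(0,1)$.*

This gives Theorem 4 of the source, including its indexed extension.

## 5 Comparison with Earlier Proofs

Table 1 counts the steps from the common hypotheses to the common conclusion. It excludes the source's spectral and optimization analysis, which gives sufficient conditions for those hypotheses.

| Step | Source, Appendices D–E | This note |
|---|---|---|
| Supporting lemmas and propositions | 6 | 2 |
| Decompositions of the score error | 3 | 1 |
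| Markov bounds on held-out errors | 4 | 1 |
| Sample-variance expansions with a cross term | 2 | 0 |
| Cases in the law of large numbers for variances | 4 | 1 |
| Central limit arguments | 2 | 1 |

*Table 1: The six supporting results of the source are Lemmas D.1–D.2 and Propositions D.2, D.3, E.1, and E.2.*

**The general cross-fitting argument.** I know of no other proof of the MaSI theorem. The shortest alternative I know would combine the source's nuisance bounds with a general argument such as that of Chernozhukov & Shi (2026). That argument treats the variance in a separate part, with its own conditional Markov bound, and would still have to be adapted to within-fold centering and changing laws. Lemma C.1 handles the mean, the variance, and the centering in one finite-sample inequality. The saving over that route is smaller than the saving in Table 1. Lemma B.1 also shortens the MaSI-specific part, which a general theorem takes as a hypothesis.

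**Inherited ideas.** Foldwise conditioning and the view of a standard deviation as a seminorm are standard. The use of uniform integrability follows Bayle et al. (2020). Three short calculations are the same as in the source and are redone below: the strong-convexity bound, the Taylor bound for the ratio, and the covariance identity. The telescoping identity is a paired form of the decomposition in the source's Proposition D.3. The contribution here is the arrangement into two joint bounds.

## 6 Conclusion and Discussion

The validity of MaSI rests on two facts. Exact reweighting makes prediction and projection errors unbiased, so only the error in the density ratio shifts the estimator. Cross-fitting then makes the remaining small $L_2$ error negligible for both the center and the width of the interval.

The root-$n$ calibration rate and covariance control remain substantive assumptions, as they are in the source. Scores without a deterministic center require different methods; see Fava (2026).

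## AI Use Statement

This note was written by an AI assistant. Its proofs have not been machine-checked or independently refereed.

## A Conditions and Proof Roadmap

### A.1 Overlap, Nuisance Fits, and Rates

Let $h_{k,\Pi}\in L_2(P)$ be the $\Pi$-function selected by minimizing population risk in the fold-$k$ prediction class. Write $w_k^\circ=w_{\widehat\Pi_k}$. Below, $M$ is a constant. The quantities $L$ and $1/\kappa$ may be constants or training-measurable variables of order $O_p(1)$. Conditions on the fold-$k$ fit need hold only on a $\mathcal T_k$-measurable event whose probability tends to one.

**Assumption 1 (overlap and local stability).** The fitted predictor satisfies $|\widehat h_k|\le M$. For every $\Pi$ in a ball of fixed radius around $\Pi^\dagger$, the ratio $w_\Pi$ exists, $w_\Pi\le M$, and

$$\|h_{k,\Pi}-h_{k,\Pi^\dagger}\|_P+\|w_\Pi h_{k,\Pi}-w^\dagger h_{k,\Pi^\dagger}\|_Q\le L\|\Pi-\Pi^\dagger\|_F.$$

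**Assumption 2 (outcome refit).** At $\widehat\Pi_k$, the predictors $h_\eta$ have population risk $\mathcal R_k$ and training risk $\widehat{\mathcal R}_k$. The parameter $\eta_k^\circ$ minimizes $\mathcal R_k$, and $h_{\eta_k^\circ}=h_{k,\widehat\Pi_k}$. The fit is $\widehat h_k=h_{\widehat\eta_k}$, where $\widehat\eta_k$ minimizes $\widehat{\mathcal R}_k+J_k$ to within $\varepsilon_k^{\rm opt}$ for a penalty $J_k\ge0$. On a convex set containing both parameters:

- $\mathcal R_k$ is $\kappa$-strongly convex;
- $\eta\mapsto h_\eta$ is $L$-Lipschitz into $L_2(P)$;
- $|\widehat{\mathcal R}_k-\mathcal R_k|\le u_k$.

Put $\delta_k=2u_k+J_k(\eta_k^\circ)+\varepsilon_k^{\rm opt}$.

**Assumption 3 (ratio fit).** The fitted ratio $\widehat w_k=\omega_{k,\widehat\gamma_k}$ belongs to a family with pseudo-true parameter $\gamma_k^\circ$. With $\rho_k=|\widehat\gamma_k-\gamma_k^\circ|$, a bounded linear map $\dot\omega_k$ into $L_2(Q)$ satisfies

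$$\big\|\widehat w_k-\omega_{k,\gamma_k^\circ}-\dot\omega_k[\widehat\gamma_k-\gamma_k^\circ]\big\|_Q\le L\rho_k^2.$$

Put

$$b_k=\big|Q\{(\omega_{k,\gamma_k^\circ}-w_k^\circ)\widehat h_k\}\big|,\qquad \chi_k=\sup_{|v|\le1}\big|Q(\dot\omega_k[v]\,\widehat h_k)\big|.$$

**Assumption 4 (rates).** With $\varepsilon_k=\|\widehat w_k-w_k^\circ\|_Q$ and $a_k=\|h_{k,\Pi^\dagger}-h^\dagger\|_P$,

$$\sum_k\pi_k(\varepsilon_k^2+\delta_k+a_k^2)+\max_k\|\widehat\Pi_k-\Pi^\dagger\|_F=o_p(1), \tag{A.1}$$

$$\sqrt n\sum_k\pi_k(b_k+\chi_k\rho_k+\rho_k^2)=o_p(1). \tag{A.2}$$

### A.2 Correspondence with the Source

Each condition follows from a hypothesis of the original theorem.

| Here | Hypothesis in the source |
|---|---|
| Assumption 1 | Assumption C. Its bounded derivatives give the Lipschitz bound by the mean-value inequality, since geodesic and Frobenius distances between projectors are equivalent. |
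| Assumption 2 | The hypotheses of Proposition D.3, with the penalty weight absorbed into $J_k$. Their $L_2(Q)$ Lipschitz condition is not needed. |
| Assumption 3 | The hypotheses of Proposition D.2. |
| (A.1) | The first rate condition in Section D.7 and Theorem 3A. |
| (A.2) | The second rate condition there, by Cauchy–Schwarz applied to $\sum_k\pi_k\chi_k\rho_k$. |
| (E) | Regime (E) of Proposition E.2. |
| (A) | Regime (A) of Proposition E.2. Condition (E.7) makes an upper bound on the absolute covariance vanish, and (E.8) implies uniform integrability. |

**Remark A.1 (Projection consistency).** The source explicitly assumes that $\delta_{\Pi,n}^\dagger=\max_k\|\widehat\Pi_k-\Pi^\dagger\|_F$ is $o_p(1)$ in Section D.7. Its Theorem 2 bounds this quantity and is not needed below.

One may instead assume that $\operatorname{tr}\{(\widehat\Pi_k-\Pi^\dagger)\Sigma_\Delta\}=o_p(1)$ for each $k$, with the eigengap bounded away from zero. Indeed, let $(\lambda_j,v_j)$ be the orthonormal eigenpairs of $\Sigma_\Delta$ in increasing order, and let $p_j=v_j^\top\Pi v_j\in[0,1]$. Then $\sum_{j>r}p_j=\sum_{j\le r}(1-p_j)=\frac12\|\Pi-\Pi^\dagger\|_F^2$, so

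$$\operatorname{tr}\{(\Pi-\Pi^\dagger)\Sigma_\Delta\}=\sum_{j>r}\lambda_jp_j-\sum_{j\le r}\lambda_j(1-p_j)\ge\frac{\lambda_{r+1}-\lambda_r}{2}\|\Pi-\Pi^\dagger\|_F^2.$$

This is the curvature lemma of Vu & Lei (2013, Lemma 4.2), which also appears in the source's Proposition C.3.

### A.3 Proof Map

Lemma B.1 bounds the conditional bias and second moment of $D_i$. Lemma C.1 carries these bounds to the two statistics in (2), giving Theorem 1. Theorem 2 then concerns only sums of independent variables.

If a condition on the fold-$k$ fit fails, or $\widehat\Pi_k$ lies outside the ball in Assumption 1, replace that fold's scores by $(B_i,A_i)$, so that $D_i=0$. This event is $\mathcal T_k$-measurable and has vanishing probability. The replacement therefore changes no limit, and the bounds (B.1)–(B.2) below need be proved only when the conditions hold.

## B Calibration and the Score Error

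**Lemma B.1 (Bias and mean-square error from one identity).** *Under Assumptions 1–3, for $i\in I_k$,*

$$(\mathbb E_k|D_i|^2)^{1/2}\le M\varepsilon_k+\sqrt{1+M}\,\big(L\sqrt{2\delta_k/\kappa}+a_k\big)+L\|\widehat\Pi_k-\Pi^\dagger\|_F, \tag{B.1}$$

$$|\mathbb E_k\mathbf 1^\top D_i|\le b_k+\chi_k\rho_k+ML\rho_k^2. \tag{B.2}$$

*Proof.* Condition on $\mathcal T_k$ and drop the index $k$ from the nuisance quantities. On pairs of functions, define a norm and a linear functional by

$$\|(f,g)\|^2=\|f\|_P^2+\|g\|_Q^2,\qquad \ell(f,g)=Qg-Pf.$$

Let $\Delta=(\widehat h-h^\dagger,\ \widehat w\widehat h-w^\dagger h^\dagger)$. Then $\mathbb E_k\mathbf 1^\top D_i=\ell(\Delta)$. Jensen's inequality for the average over the $m$ texts gives $\mathbb E_k|D_i|^2\le\|\Delta\|^2$.

For a $P$-integrable $\Pi$-function $f$, put $T_\Pi f=(f,w_\Pi f)$. Applying (1) to $f$ and to $w_\Pi f^2$ gives

$$\ell(T_\Pi f)=0,\qquad \|T_\Pi f\|^2=P\{(1+w_\Pi)f^2\}\le(1+M)\|f\|_P^2. \tag{B.3}$$

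Now telescope:

$$\begin{aligned}\Delta={}&\big(0,(\widehat w-w^\circ)\widehat h\big)+T_{\widehat\Pi}(\widehat h-h_{\widehat\Pi})\\&+\big(T_{\widehat\Pi}h_{\widehat\Pi}-T_{\Pi^\dagger}h_{\Pi^\dagger}\big)+T_{\Pi^\dagger}(h_{\Pi^\dagger}-h^\dagger).\end{aligned} \tag{B.4}$$

*Take norms in (B.4).* By Assumption 1 and (B.3), the four terms have norms at most

$$M\varepsilon,\qquad \sqrt{1+M}\,\|\widehat h-h_{\widehat\Pi}\|_P,\qquad L\|\widehat\Pi-\Pi^\dagger\|_F,\qquad \sqrt{1+M}\,a.$$

Assumption 2 gives $\|\widehat h-h_{\widehat\Pi}\|_P\le L|\widehat\eta-\eta^\circ|$ and

$$\frac\kappa2|\widehat\eta-\eta^\circ|^2\le\mathcal R(\widehat\eta)-\mathcal R(\eta^\circ)\le\widehat{\mathcal R}(\widehat\eta)-\widehat{\mathcal R}(\eta^\circ)+2u\le\delta.$$

This proves (B.1).

*Apply $\ell$ to (B.4).* By (B.3), only the first term survives, so $\ell(\Delta)=Q\{(\widehat w-w^\circ)\widehat h\}$. By Assumption 3, $\widehat w-w^\circ$ is the sum of $\omega_{\gamma^\circ}-w^\circ$, the linear term $\dot\omega[\widehat\gamma-\gamma^\circ]$, and a remainder of $L_2(Q)$ norm at most $L\rho^2$. Their $Q$-integrals against $\widehat h$ are at most $b$, $\chi\rho$, and $ML\rho^2$ in absolute value. This proves (B.2). □

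## C Joint Replacement and Wald Coverage

### C.1 One Inequality for Both Statistics

**Lemma C.1 (Joint replacement).** *Let $\xi$ and $D$ be arrays of random vectors of the same dimension. Suppose that, given $\mathcal T_k$, the pairs $(\xi_i,D_i)$ for $i\in I_k$ are independent and square integrable, with $\mathbb E_k\xi_i=0$ and $\mathbb E_k|\xi_i|^2\le C$ for a constant $C$. Put $x=\xi+D$ and*

$$e_k=\frac1n\sum_{i\in I_k}\mathbb E_k|D_i|^2,\qquad R=\frac1{\sqrt n}\sum_k\sum_{i\in I_k}(D_i-\mathbb E_kD_i),\qquad R'=\|x-\mathsf Hx\|_n-\|\xi\|_n.$$

*Then, for all $t,\epsilon>0$,*

$$\Pr\big\{|R|^2/K+|R'|^2>t\big\}\le\Pr\big\{\max_ke_k>\epsilon\big\}+\frac{K(2\epsilon+C/n)}{t}. \tag{C.1}$$

*In particular, if $C$ does not depend on $n$ and $\max_ke_k=o_p(1)$, then $R$ and $R'$ are both $o_p(1)$.*

*Proof.* Define

$$\Lambda_k=\frac1n\bigg\{\Big|\sum_{i\in I_k}(D_i-\mathbb E_kD_i)\Big|^2+\sum_{i\in I_k}|D_i|^2+\frac1{|I_k|}\Big|\sum_{i\in I_k}\xi_i\Big|^2\bigg\}.$$

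Summed over $k$, the first terms dominate $|R|^2/K$ by Cauchy–Schwarz. The other terms sum to $\|D\|_n^2+\|\mathsf H\xi\|_n^2$. This dominates $|R'|^2$, since the triangle inequality and orthogonality give

$$|R'|^2\le\|(D-\mathsf HD)-\mathsf H\xi\|_n^2=\|D-\mathsf HD\|_n^2+\|\mathsf H\xi\|_n^2.$$

Hence $|R|^2/K+|R'|^2\le\sum_k\Lambda_k$.

Variances of independent vectors add, so $\mathbb E_k\Lambda_k\le2e_k+C/n$. Because $e_k$ is $\mathcal T_k$-measurable,

$$\mathbb E\sum_k\Lambda_k\,\mathbb I\{e_k\le\epsilon\}\le K(2\epsilon+C/n).$$

The sum on the left equals $\sum_k\Lambda_k$ unless $\max_ke_k>\epsilon$, so Markov's inequality proves (C.1). For the last assertion, let $n\to\infty$ and then $\epsilon\downarrow0$. □

### C.2 Proof of Theorem 1

*Proof.* Take $\xi$ and $D$ from Section 3.2. By (B.1) and (A.1), $\max_ke_k=o_p(1)$. By (3),

$$\sqrt n(\widehat\mu-\mu)=\frac1{\sqrt n}\sum_i\mathbf 1^\top\xi_i+\frac1{\sqrt n}\sum_k\sum_{i\in I_k}\mathbb E_k\mathbf 1^\top D_i+\mathbf 1^\top R.$$

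The middle term is $o_p(1)$ by (B.2) and (A.2). The last is $o_p(1)$ by Lemma C.1. This step needs no moment bound on $\xi$: since $R$ does not involve $\xi$, the lemma may be applied with $\xi=0$.

Fold centering removes the constant $(0,\mu)$ in (3), so $\widehat\sigma=\|\xi\|_n+R'$. When $\mathbb E|\xi_1|^2=O(1)$, Lemma C.1 gives $R'=o_p(1)$. The lemma applies equally to either coordinate alone. □

### C.3 Proof of Theorem 2

We use Lindeberg's theorem in the following form (van der Vaart, 1998, Proposition 2.27). For each $n$, let $\zeta_1,\dots,\zeta_n$ be independent centered real variables. Suppose that $n^{-1}\sum_i\mathbb E\zeta_i^2\to\sigma^2$ and that $n^{-1}\sum_i\mathbb E[\zeta_i^2;\,|\zeta_i|>\epsilon\sqrt n]\to0$ for every $\epsilon>0$. Then $n^{-1/2}\sum_i\zeta_i\xrightarrow{d}N(0,\sigma^2)$.

*Proof.* First, (E) is a special case of (A). Under (E), $\mathbb EB^2\le\mathbb EY^2$, and Jensen's inequality with (1) gives

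$$\mathbb EA^2\le\|w^\dagger h^\dagger\|_Q^2\le M\|h^\dagger\|_P^2\le M\,\mathbb EY^2.$$

Thus $|\xi_1|^2$ has a fixed integrable law and is uniformly integrable. Moreover, $A$ and $B$ are independent given $X$, with $\mathbb E(B\mid X)=r_Y$ and $\mathbb E(r_Y\mid Z^\dagger)=0$. Therefore

$$\operatorname{Cov}(B,A)=\mathbb E\{r_Y\,\mathbb E(A\mid X)\}=\mathbb E(r_Yr_Q)=0.$$

Now assume (A). Uniform integrability means that

$$\tau(t)=\sup_{n,i}\mathbb E\big[|\xi_i|^2;\,|\xi_i|^2>t\big]\longrightarrow0\quad\text{as }t\to\infty.$$

The variables $\zeta_i=\mathbf 1^\top\xi_i$ have variance $\operatorname{Var}B+\operatorname{Var}A+2\operatorname{Cov}(B,A)\to\sigma^2$. Since $\zeta_i^2\le2|\xi_i|^2$, their Lindeberg sum is at most $2\tau(\epsilon^2n/2)\to0$. Lindeberg's theorem and Theorem 1 give $\sqrt n(\widehat\mu-\mu)\xrightarrow{d}N(0,\sigma^2)$.

Let $U_i$ be the square of either coordinate of $\xi_i$. Split $U_i$ according to whether it exceeds $t$. Bounding the small part by its variance and the large part by its mean gives

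$$\mathbb E\Big|\frac1n\sum_i(U_i-\mathbb EU_i)\Big|\le\frac t{\sqrt n}+2\tau(t).$$

With $t=n^{1/4}$, the right side tends to zero. Theorem 1 then yields $\widehat\sigma_P^2\xrightarrow{p}\sigma_P^2$ and $\widehat\sigma_Q^2\xrightarrow{p}\sigma_Q^2$.

Finally, $\sigma>0$, so Slutsky's lemma gives $\sqrt n(\widehat\mu-\mu)/\widehat\sigma\xrightarrow{d}N(0,1)$. The coverage statement follows. □

**Remark C.1 (Unequal laws within a row).** The source's sampling design is i.i.d. for each $n$, but its intermediate Proposition E.2 also permits independent centered contributions with unequal laws. Lemma C.1 and the argument under (A) do not need identical distributions. They cover that case too, with variances, covariances, and mean-square fitting errors averaged over the row.
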